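\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[1]

\begin{document}
\title{Output-Input Stability Without Global Stabilizability in Smooth Square MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output-input stability is a minimum-phase property that bounds the state and the input by finitely many output derivatives and a decaying function of the initial state. For smooth square input-affine systems, it is known to imply global stabilizability when there is one input or when inversion is globally regular. We prove that, without regularity, the implication is false for every number of inputs greater than one. In fact, every smooth vector field with a locally asymptotically stable origin is an uncontrolled subsystem of an output-input stable plant with two inputs and two outputs. Such a plant can escape in finite time from an open set of initial states under every input. With five inputs, the same holds for a stronger estimate that bounds any prescribed finite number of input derivatives and covers locally integrable inputs whose outputs are sufficiently differentiable. These plants are smooth but not analytic. We also construct a polynomial output-input stable plant with two inputs and two outputs for which no prescribed time suffices to bring the output permanently to zero from every initial state.
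\end{abstract}
\begin{IEEEkeywords}
Nonlinear systems, multivariable systems, minimum phase, output-input stability, singular inversion, global stabilization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{inimum-phase} assumptions are useful because they reduce stabilization of a plant to control of its output. The classical nonlinear formulation concerns the zero dynamics \cite{BI1988}. Liberzon, Morse, and Sontag \cite{LMS2002} proposed a global formulation, output-input stability, which consists of one inequality along trajectories and refers to no normal form. For an input-affine plant with one input and one output, this inequality forces a uniform relative degree, and a globally stabilizing feedback follows.

For square multivariable plants, Liberzon \cite{Liberzon2004} derived global stabilization from output-input stability under two further hypotheses. The inversion algorithm of Hirschorn \cite{Hirschorn1979} and Singh \cite{Singh1981} must be globally regular, and an associated output-derivative map must be onto. Answering a question of Isidori, Liu \cite{Liu2026} recently showed that the second hypothesis follows from the others. The same work obtains exact tracking after any prescribed time. Regularity is thus the last hypothesis separating the minimum-phase inequality from these conclusions, and the question is whether it can be removed too.

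The known examples are consistent with a positive answer. In \cite[Example 2]{Liberzon2002}, a rank drop permits large inputs with small output derivatives, so output-input stability excludes it. In \cite[Example 4]{Liberzon2002}, a rank drop is compatible with output-input stability, but the plant has a polynomial inverse and the singularity belongs only to the algorithm. A true singularity of the inverse restricts the references that can be followed through it \cite{HD1987,TS1998}. One might expect every such singularity to violate the input bound, as it does for one input.

We show that a second channel can restore the input bound without removing the singularity. The mechanism is visible in the equation $t\dot z=\frac32z$. Its solutions $z=\alpha|t|^{3/2}$ allow $z$ to be small while $\dot z$ is large. However, the third derivative of $z^2$ is $\pm6\alpha^2$. An output that contains this derivative reveals $|\alpha|$ and hence bounds $\dot z$. The reading is constant on each side of $t=0$, so the input belonging to the new output stays bounded as well. The reading also changes sign at $t=0$, so a smooth output forces $\alpha=0$. Two successive crossings then overdetermine the motion, and a forcing term between them makes the output derivatives large under every input. Detectability then holds even along motions that no input can stabilize. The main difficulty is to keep these estimates uniform where the singular set ends.

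We prove that every smooth vector field with a locally asymptotically stable origin is an uncontrolled subsystem of a smooth output-input stable plant with two inputs and two outputs. Hence, within the class of smooth square input-affine plants with $m$ inputs, output-input stability implies global stabilizability exactly when $m=1$. Two natural repairs of the definition also fail. With five inputs, the result persists if the estimate includes any prescribed finite number of input derivatives and is imposed for all locally integrable inputs with sufficiently differentiable output. Finally, prescribed-time tracking fails for a polynomial output-input stable plant with two inputs.

The constructions use the Chebyshev differential operator, truncated Frobenius expansions \cite[Ch. 4]{Teschl2012}, and the cascade argument of input-to-state stability \cite{Sontag1989}. Recovering regularity of a function from its powers is reminiscent of the theorem of Joris \cite{Joris1982}, which is not used below.

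Section~\ref{sec:setting} gives the definitions, and Section~\ref{sec:main} states the results. Section~\ref{sec:clock} develops the estimates shared by all constructions. Sections~\ref{sec:two} and~\ref{sec:five} treat two and five inputs, and Section~\ref{sec:poly} gives the polynomial example.

\noindent\textit{Notation.} Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{[0,t]}$ for the supremum norm on $[0,t]$, and $j^Ny\triangleq(y,\dot y,\ldots,y^{(N)})$. The comparison classes $\Kinf$ and $\KL$ have their usual meanings. The imaginary unit is $\ii$, and a complex state, input, or output counts as two real ones. A set of times is discrete if it meets each compact subinterval of the existence interval in finitely many points.

\section{System Description and Assumptions}\label{sec:setting}
\subsection{Output-input stability}
A \emph{square plant} with $m$ inputs is a system
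\begin{equation}\label{eq:plant}
 \dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$, $u,y\in\R^m$, smooth $f,G,h$, and $f(0)=0$, $h(0)=0$. Estimates are required on the existence interval of each trajectory.

\begin{definition}[\cite{LMS2002}]\label{def:ois}
The plant is \emph{output-input stable} if there are an integer $N\ge1$, $\beta\in\KL$, and $\gamma\in\Kinf$ such that every trajectory with a $C^{N-1}$ input satisfies
\begin{equation}\label{eq:ois}
 |x(t)|+|u(t)|\le\beta(|x(0)|,t)+\gamma\bigl(\|j^Ny\|_{[0,t]}\bigr).
\end{equation}
\end{definition}
It suffices to check \eqref{eq:ois} for smooth inputs. Indeed, convergence of inputs in $C^{N-1}[0,t]$ gives uniform convergence of the states and of the output $N$-jets.

The next definition strengthens the estimate and enlarges the class of trajectories.

\begin{definition}\label{def:strong}
Let $k\ge0$ be an integer. The plant is \emph{strongly output-input stable of order $k$} if there are $N\ge1$, $\beta\in\KL$, and $\gamma\in\Kinf$ with the following property. Whenever a locally integrable input produces a $C^N$ output, the input has a representative that is $C^k$ outside a discrete set of times, and outside that set
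\begin{equation}\label{eq:strong}
 |x(t)|+|j^ku(t)|\le\beta(|x(0)|,t)+\gamma\bigl(\|j^Ny\|_{[0,t]}\bigr).
\end{equation}
\end{definition}
By continuity, this property implies Definition~\ref{def:ois}.

\subsection{Uncontrolled subsystems}
We say that \eqref{eq:plant} \emph{contains} a vector field $a$ on $\R^p$ if its first $p$ state equations are
\begin{equation}\label{eq:sub}
 \dot\xi=a(\xi).
\end{equation}
Neither the input nor the other states affect $\xi$.

\begin{assumption}\label{ass:a}
The vector field $a$ is smooth, and the origin is a locally asymptotically stable equilibrium of \eqref{eq:sub}.
\end{assumption}

Nothing is assumed away from the origin, where \eqref{eq:sub} may have other equilibria, periodic orbits, or finite escape. In contrast, suppose that the inversion algorithm has constant ranks, admits a fixed row selection, and terminates at rank $m$, as in \cite[Assumptions 1 and 2]{Liu2026}. Then an output-input stable square plant is globally asymptotically stabilized by smooth state feedback \cite[Lemmas 3 and 5]{Liu2026}. Every vector field that it contains is therefore globally asymptotically stable.

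\section{Main Results}\label{sec:main}
\subsection{Failure of global stabilizability}
\begin{theorem}\label{thm:two}
Suppose Assumption~\ref{ass:a} holds. For every $m\ge2$, there is an output-input stable square plant with $m$ inputs that contains $a$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Every output-input stable square plant with one input is globally asymptotically stabilizable by smooth state feedback. For every $m\ge2$, there is an output-input stable square plant with $m$ inputs and a nonempty open set of initial states from which every locally integrable input leads to finite escape.
\end{corollary}
\begin{proof}
The first assertion is known. Such a plant has a uniform relative degree \cite[Th. 1 and Prop. 2]{LMS2002}, and a linearizing feedback stabilizes it globally \cite[Prop. 1]{LMS2002}. For the second, apply Theorem~\ref{thm:two} to $a(\xi)=\xi^3-\xi$ on $\R$, and take $|\xi(0)|>1$.
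\end{proof}

The obstruction concerns open-loop trajectories. It therefore applies equally to dynamic, time-varying, and discontinuous feedback. In particular, the regularity hypothesis cannot be deleted from the stabilization results of \cite{Liberzon2004,Liu2026}.

\subsection{Stronger input estimates}
The proof of Theorem~\ref{thm:two} uses the differentiability of the inputs admitted in Definition~\ref{def:ois}. The failure of stabilizability does not depend on that convention.

\begin{theorem}\label{thm:five}
Suppose Assumption~\ref{ass:a} holds. For every integer $k\ge0$ and every $m\ge5$, there is a square plant with $m$ inputs that is strongly output-input stable of order $k$ and contains $a$.
\end{theorem}

The plant, its dimension, and the integer $N$ depend on $k$.

\subsection{Failure of prescribed-time tracking}
\begin{theorem}\label{thm:poly}
For every integer $k\ge0$, there is a square plant with two inputs and polynomial $f,G,h$ that is strongly output-input stable of order $k$ and has the following property. For every $T>0$, there is a nonempty open set of initial states from which no locally integrable input gives $y(t)=0$ for all $t\ge T$.
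\end{theorem}

Thus the tracking result \cite[Cor. 2]{Liu2026} fails without regular inversion even for polynomial plants and the zero reference.

It suffices to prove Theorems~\ref{thm:two} and~\ref{thm:five} for $m=2$ and $m=5$, respectively. Larger $m$ are obtained by appending independent scalar channels $\dot y_j=u_j$.

\section{A Clock and a Cascade Estimate}\label{sec:clock}
This section reduces the theorems to estimates on one scalar amplitude.

\subsection{Rescaled time and the clock}
Fix $\rho>0$ such that the ball $|\xi|\le5\rho$ lies in the region of attraction of \eqref{eq:sub}, and put $\omega(\xi)\triangleq1+|a(\xi)|^2/\rho^2$. We specify plants in the time $s$ defined by $ds/dt=\omega(\xi)$ and $s(0)=0$. Multiplying all right-hand sides by $\omega$ gives the plant \eqref{eq:plant}. We write $D$ or a prime for $d/ds$, and set
\[
 \nabla\triangleq D+1.
\]
Since $|a/\omega|\le\rho/2$, the flow $\varphi_s$ of $a/\omega$ is complete. It has the same orbits as \eqref{eq:sub}.

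Choose a smooth $b_1:\R^p\to[0,1]$ that is zero for $|\xi|\le\rho/2$ and one for $|\xi|\ge\rho$. The \emph{clock} has state $\zeta=(\xi,\sigma)\in\R^{p+1}$ and equations
\begin{equation}\label{eq:clock}
 D\xi=\frac{a(\xi)}{\omega(\xi)},\qquad
 D\sigma=b_1(\xi)-(1-b_1(\xi))\sigma.
\end{equation}
The clock is autonomous, so $D$ maps smooth functions of $\zeta$ to smooth functions of $\zeta$. A \emph{differential operator} will mean a polynomial in $D$ with such coefficients. The norm $|\zeta|$ increases at a rate of at most $c_1\triangleq1+\rho$.

Fix a smooth $\chi:\R^p\to[0,1]$ that is positive exactly for $|\xi|<3\rho$. Fix also a smooth $1$-periodic $b_0\ge0$, supported in $(\frac13,\frac23)+\ZZ$, whose integral over a period is one. Both constructions use a forcing term
\begin{equation}\label{eq:F}
 F(\zeta)\triangleq b_0(\sigma)\Gamma(\zeta),
\end{equation}
where the smooth function $\Gamma>0$ is chosen in Lemma~\ref{lem:clock}. The function $F$ vanishes near the origin.

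\subsection{Dominated quantities}
Let $Y(s)$ be the value of $|j^Ny|$ at time $s$, with derivatives taken in the original time $t$. The symbol $C(\zeta)$ denotes a positive continuous function that may change between formulas. By the chain rule, $|D^jy|\le C(\zeta)Y$ for $j\le N$.

Fix a class of trajectories. For nonnegative quantities $P,Q$ defined along them, write $P\preceq Q$ if
\[
 P\le\kappa(|\zeta|+Q)
\]
for some $\kappa\in\Kinf$ independent of the trajectory and of time. Call $P$ \emph{dominated} if, for fixed $\beta\in\KL$ and $\gamma\in\Kinf$,
\[
 P(s)\le\beta(|x(0)|,s)+\gamma\bigl(\|Y\|_{[0,s]}\bigr).
\]
A discrete set of times may be excluded in both definitions. For continuous quantities the inequalities then hold at all times.

The quantity $Y$ is dominated, and so are sums of dominated quantities. If $|\zeta|$ and $Q$ are dominated and $P\preceq Q$, then $P$ is dominated. Moreover, let $P\preceq|x|+Y$ be continuous and satisfy
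\begin{equation}\label{eq:lag}
 P(s)\le e^{-s}P(0)+\int_0^se^{s'-s}Q(s')\,ds'
\end{equation}
with $Q$ dominated. Then $P$ is dominated, because
\begin{equation}\label{eq:split}
 \int_0^se^{s'-s}\beta(\varrho,s')\,ds'\le e^{-s/2}\beta(\varrho,0)+\beta(\varrho,s/2).
\end{equation}

A \emph{cycle} of a trajectory is an interval $I=[s_0,s_0+1]$ in the interior of its existence interval such that $\sigma(s_0)\in\ZZ$ and $|\xi(s_0)|\ge5\rho$. On a cycle, $|\xi|>4\rho$ and $D\sigma=1$.

\begin{lemma}\label{lem:clock}
For every positive continuous function $C_0(\zeta)$, there is a smooth $\Gamma>0$ with the following property. If every cycle $I$ satisfies
\begin{equation}\label{eq:cycle}
 \int_IF\,ds\le6\max_I\bigl(C_0(\zeta)Y\bigr),
\end{equation}
then $|\zeta|$ is dominated.
\end{lemma}
\begin{proof}
Choose a smooth $\Gamma$ with
\[
 \Gamma(\zeta)\ge6(|\zeta|+c_1)\max_{|\tilde\zeta-\zeta|\le c_1}C_0(\tilde\zeta).
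\]
Any two clock states on a cycle are at distance at most $c_1$. Hence $\int_IF\,ds\ge\min_I\Gamma\ge6|\zeta(s_0)|\max_IC_0$, and \eqref{eq:cycle} gives
\begin{equation}\label{eq:detect}
 \max_IY\ge|\zeta(s_0)|\ge5\rho.
\end{equation}

First suppose $|\xi(0)|\le5\rho$. Attraction is uniform on this compact ball, so $|\xi(s)|\le\beta_0(|\xi(0)|,s)$ for some $\beta_0\in\KL$. Thus $b_1(\xi(s))$ vanishes after a fixed time $T_0$. Since $b_1(\xi)\le2|\xi|/\rho$, variation of constants yields
\[
 e^{-T_0}|\sigma(s)|\le e^{-s}|\sigma(0)|
 +\frac2\rho\int_0^se^{s'-s}\beta_0(|\xi(0)|,s')\,ds'.
\]
By \eqref{eq:split}, $|\zeta(s)|\le\beta_1(|\zeta(0)|,s)$ for some $\beta_1\in\KL$. We may assume $\beta_1(\varrho,0)\ge\varrho$.

Now suppose $|\xi(0)|>5\rho$. Given $s$, let $s_1$ be the smaller of $s$ and the first time at which $|\xi|=5\rho$. Then $|\zeta(s)|\le\beta_1(|\zeta(s_1)|,s-s_1)$. Put $c_2\triangleq1+3c_1/(5\rho)$. If $s_1<3$, the growth bound gives $|\zeta(s_1)|\le c_2|\zeta(0)|$. If $s_1\ge3$, a cycle starts at some $s_0\in[s_1-\frac52,s_1-\frac32]$, and \eqref{eq:detect} gives $|\zeta(s_1)|\le c_2\|Y\|_{[0,s]}$. In both cases,
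\[
\begin{aligned}
 |\zeta(s)|\le{}&\beta_1\bigl(c_2|\zeta(0)|,\max\{s-3,0\}\bigr)\\
 &+\beta_1\bigl(c_2\|Y\|_{[0,s]},0\bigr).
\end{aligned}
\]
This proves the lemma.
\end{proof}

\subsection{Realization of the outputs}
Each output will be specified by an equation
\begin{equation}\label{eq:io}
 \nabla^ry=\Lambda v+d,
\end{equation}
where $\Lambda$ is a differential operator of order at most $r$. By descending induction on the order, we can write $\Lambda v=\sum_{j=0}^r\nabla^j(\ell_jv)$ with smooth functions $\ell_j(\zeta)$. Equation~\eqref{eq:io} always stands for the filter with states $\pi_1,\ldots,\pi_r$ given by
\begin{equation}\label{eq:filter}
\begin{aligned}
 \nabla\pi_j&=\ell_{r-j}v+\pi_{j+1},\qquad1\le j\le r,\\
 y&=\ell_rv+\pi_1,
\end{aligned}
\end{equation}
where $\pi_{r+1}\triangleq d$. This filter contains no derivative of $v$. Successive substitution gives \eqref{eq:io} in the sense of distributions, and hence classically wherever $v$ and $y$ are $C^r$.

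All our plants consist of the autonomous equation for $\zeta$, the equations
\begin{equation}\label{eq:inputs}
 \nabla z=u_z,\qquad\nabla w=u_w,\qquad u=(u_z,u_w),
\end{equation}
and finitely many filters. In each filter, $v$ is a polynomial in the real components of $z$ without constant term, and $d$ is either $-F$ or a component of $w$. Such a plant is smooth and input-affine, with $f(0)=0$ and $h(0)=0$.

\begin{proposition}\label{prop:cascade}
For such a plant, suppose that $|\zeta|$ is dominated and that each trajectory in the given class carries a continuous function $A\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] $A\preceq|x|+Y$.
\item[(b)] Inequality \eqref{eq:lag} holds with $P=A$ and some $Q\preceq Y$.
\item[(c)] $|D^ju_z|\preceq A+Y$ for $0\le j\le k$, and $|D^jw|\preceq|z|+A+Y$ for $0\le j\le k+1$.
\end{enumerate}
Then \eqref{eq:strong} holds on this class, outside a discrete set of times.
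\end{proposition}
\begin{proof}
By (a) and (b), $A$ is dominated. By (c), so are $u_z$ and its first $k$ derivatives. Applying \eqref{eq:lag} to $\nabla z=u_z$ shows that $|z|$ is dominated. Property (c) then covers $w$, $u_w$, and the first $k$ derivatives of $u_w$. Applying \eqref{eq:lag} successively to $\pi_r,\ldots,\pi_1$ covers each filter. Finally, $|j^ku|\le C(\zeta)\sum_{j\le k}|D^ju|$, and $s\ge t$ because $\omega\ge1$.
\end{proof}

\section{The Construction With Two Inputs}\label{sec:two}
This section proves Theorem~\ref{thm:two}. All inputs in it are smooth.

\subsection{An operator that measures the amplitude}
Consider a variable $\theta$, a parameter $\varepsilon\ge0$, and the operator
\begin{equation}\label{eq:cheb}
 L_0\triangleq g\,\partial^2+\theta\,\partial+1,\qquad
 g=\theta^2+\varepsilon,\quad\partial\triangleq\frac d{d\theta}.
\end{equation}
It is regular for $\varepsilon>0$. For $\varepsilon=0$ it is singular at $\theta=0$ and annihilates $\cos\log|\theta|$ and $\sin\log|\theta|$. The next lemma recovers the amplitude of such a mode from the square of its primitive, uniformly through this degeneration.

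\begin{lemma}\label{lem:operator}
There are an integer $r\ge2$, a constant $c$, and an operator $\Lambda_0=\sum_{j=0}^r\lambda_j(\theta,\varepsilon)\partial^j$ with real polynomial coefficients such that the following holds. Let $\varepsilon\in[0,1]$, $|\theta_*|\le1$, and let $z$ be a smooth real function near $\theta_*$. Put
\[
\begin{aligned}
 \psi&\triangleq L_0\partial z,&\mu&\triangleq\partial z-\psi,\\
 A&\triangleq\bigl(g(\partial\mu)^2+\mu^2\bigr)^{1/2},&
 S&\triangleq|z|+\sum_{j=0}^r|\partial^j\psi|.
\end{aligned}
\]
Then, at $\theta_*$,
\begin{equation}\label{eq:operator}
 |\Lambda_0(z^2)-A^2|+|\partial\Lambda_0(z^2)|\le cS(A+S).
\end{equation}
\end{lemma}

The proof is in the Appendix. We fix this $r$ and take $N\triangleq r+3$.

\subsection{The plant}
Define the open sets
\[
\begin{aligned}
 O&\triangleq\{\zeta:|\xi|>\rho,\ \dist(\sigma,\ZZ)<\tfrac13\},\\
 W&\triangleq\{\zeta:|\xi|>2\rho,\ \dist(\sigma,\ZZ)<\tfrac14\}.
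\end{aligned}
\]
On $O$, let $\theta$ be $\sigma$ minus the nearest integer, and put $\varepsilon\triangleq\chi(\varphi_{-\theta}(\xi))$. These smooth functions satisfy $D\theta=1$ and $D\varepsilon=0$. Choose a smooth $b:\R^{p+1}\to[0,1]$ that is supported in $O$ and equals one on $W$. Set
\[
\begin{aligned}
 g&\triangleq b\,(\theta^2+\varepsilon)+1-b,\\
 L&\triangleq g\nabla^2+\tfrac12g'\nabla+1,\\
 \Lambda&\triangleq b\sum_{j=0}^r\lambda_j(\theta,\varepsilon)(D+2)^j.
\end{aligned}
\]
The function $g$ is nonnegative, and its zero set is
\begin{equation}\label{eq:singular}
 \Sigma\triangleq\{\zeta:\sigma\in\ZZ,\ |\xi|\ge3\rho\}\subset W.
\end{equation}
Each trajectory meets $\Sigma$ at a discrete set of times. We have $g=1$ whenever $\dist(\sigma,\ZZ)\ge\frac13$, and in particular on the support of $F$. Also $|g'|\le C(\zeta)\sqrt g$, since $|g'|=2|\theta|\le2\sqrt g$ on $W$ and $g$ is positive on the closed complement of $W$.

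The plant consists of \eqref{eq:clock}, the equations \eqref{eq:inputs} with real scalars $z,w$, and the filters
\begin{equation}\label{eq:two}
 \nabla^3y_1=L\nabla z-F,\qquad\nabla^ry_2=\Lambda(z^2)+w.
\end{equation}
It has two inputs and two outputs, and it contains $a$.

\subsection{Amplitude dynamics and cycles}
Put
\[
 \mu\triangleq u_z-\nabla^3y_1,\qquad B\triangleq\sqrt g\,\nabla\mu+\ii\mu,\qquad A\triangleq|B|.
\]
The function $B$ is continuous along each trajectory. On $\Sigma$ we have $g=g'=F=0$, so the first equation in \eqref{eq:two} reads $\nabla^3y_1=u_z$. Hence
\begin{equation}\label{eq:vanish}
 B=0\quad\text{whenever }\zeta\in\Sigma.
\end{equation}
At all times, the same equation gives
\begin{equation}\label{eq:Lmu}
 L\mu=F-g\nabla^5y_1-\tfrac12g'\nabla^4y_1.
\end{equation}
Where $g>0$, differentiation gives $\nabla B=(\ii B+L\mu)/\sqrt g$. On an interval free of zeros of $g$, let $\Theta$ be a primitive of $1/\sqrt g$. Since $F/\sqrt g=F$, we obtain
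\begin{equation}\label{eq:B}
 D\bigl(e^{s-\ii\Theta}B\bigr)=e^{s-\ii\Theta}(F+\eta),\qquad|\eta|\le C_0(\zeta)Y.
\end{equation}
Here $\eta\triangleq-\sqrt g\,\nabla^5y_1-g'\nabla^4y_1/(2\sqrt g)$, so the positive continuous function $C_0$ can be chosen independently of $\Gamma$. We use this $C_0$ to choose $\Gamma$ in Lemma~\ref{lem:clock}.

Integrating \eqref{eq:B} between zeros of $g$ and using continuity of $A$ proves property (b) of Proposition~\ref{prop:cascade}, with $Q=F+C_0Y$.

On a cycle $I=[s_0,s_0+1]$, the function $g$ vanishes exactly at the endpoints. Equations \eqref{eq:vanish} and \eqref{eq:B} yield
\[
 \int_Ie^{s-s_0-\ii\Theta}(F+\eta)\,ds=0.
\]
Normalize $\Theta(s_0+\frac12)=0$. On the middle third of $I$, which contains the support of $F$, we have $g=1$ and therefore $|\Theta|\le\frac16$ and $\cos\Theta\ge\frac12$. Taking real parts gives $\frac12\int_IF\,ds\le e\max_I(C_0Y)$. Since $2e<6$, inequality \eqref{eq:cycle} holds, and $|\zeta|$ is dominated.

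\subsection{Pointwise estimates}
It remains to verify (a) and (c) with $k=0$. The bound $|u_z|\preceq A+Y$ follows from $|\mu|\le A$. Since $w=\nabla^ry_2-\Lambda(z^2)$, the rest of (c) follows from
\begin{equation}\label{eq:need}
 |\Lambda(z^2)|+|D\Lambda(z^2)|\preceq|z|+A+Y.
\end{equation}

Suppose first that $\zeta\in W$. Along the trajectory, $\theta$ is a local time variable, $\varepsilon$ is constant, and $F=0$. Apply Lemma~\ref{lem:operator} to the function $e^\theta z$. Its quantities $\psi$, $\mu$, and $A$ are $e^\theta\nabla^3y_1$, $e^\theta\mu$, and $e^\theta A$ in the present notation, and $\Lambda_0(e^{2\theta}z^2)=e^{2\theta}\Lambda(z^2)$. With $S_1\triangleq|z|+Y$, it follows that
\[
 |\Lambda(z^2)-A^2|+|(D+2)\Lambda(z^2)|\le C(\zeta)S_1(A+S_1).
\]
This proves \eqref{eq:need} on $W$. Substituting $\Lambda(z^2)=\nabla^ry_2-w$ and using Young's inequality gives
\[
 A^2\le2|w|+C(\zeta)\bigl(Y+S_1^2\bigr),
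\]
which proves (a) on $W$.

Suppose next that $\zeta\notin W$, so that $1/g\le C(\zeta)$. The first filter in \eqref{eq:two} has $y_1=gz+\pi_1$ and
\[
 \nabla y_1=gu_z+(g'+\ell_2)z+\pi_2.
\]
Solving for $u_z$ and differentiating once gives $|u_z|+|Du_z|\le C(\zeta)(|x|+Y)$, which proves (a). Furthermore, $|\mu|+|D\mu|\le C(\zeta)A$. Equation~\eqref{eq:Lmu} expresses $D^2\mu,\ldots,D^r\mu$ linearly through $\mu$, $D\mu$, derivatives of $F$, and derivatives of $y_1$ of order at most $r+3$. Hence $|D^jz|\preceq|z|+A+Y$ for $j\le r+1$, and \eqref{eq:need} follows.

Proposition~\ref{prop:cascade} now gives \eqref{eq:ois} for all smooth inputs. This completes the proof of Theorem~\ref{thm:two}.

\begin{remark}
Inversion of this plant is singular only on the null set $\{\zeta\in\Sigma\}$. Elsewhere, $\dot y_1$ determines $u_z$, and $u_w$ first appears in $y_2^{(r+1)}$, with coefficient $\omega^{r+1}$. Near the origin, $b=F=0$ and the plant has vector relative degree $(1,r+1)$.
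\end{remark}

\section{The Construction for Integrable Inputs}\label{sec:five}
This section proves Theorem~\ref{thm:five}. Its trajectories are those with locally integrable input and $C^N$ output. The symbols $g,L,\Lambda,\mu,A$ receive new definitions.

\subsection{The plant}
Given $k$, set
\[
\begin{gathered}
 \lambda\triangleq k+\tfrac32,\quad\nu\triangleq2\lambda,\quad J\triangleq\nu+k+1,\quad r\triangleq\nu+J,\\
 M\triangleq\nu+r+k+1,\qquad N\triangleq M+r+k+1.
\end{gathered}
\]
The integer $\nu$ is odd. Define
\[
 g(\zeta)\triangleq\sin(\pi\sigma)+\ii\chi(\xi).
\]
Its zero set is again \eqref{eq:singular}, and there $g'=\pm\pi$. Thus $g(0)\ne0$, the functions $g$ and $g'$ have no common zero, and the zeros of $g$ along a trajectory form a discrete set. The function $\widetilde F\triangleq F/g^M$ is smooth because the support of $F$ does not meet $\Sigma$. Put
\[
\begin{gathered}
 L\triangleq g\nabla-\lambda g',\qquad K_j\triangleq gD-(\lambda+j)g',\\
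 \Lambda\triangleq D^\nu K_{J-1}\cdots K_1K_0.
\end{gathered}
\]
Choose a smooth real function $b_2(\xi)$ supported in $\{|\xi|>3\rho\}$ and equal to one for $|\xi|\ge4\rho$. Since $g$ is real on $\{|\xi|>3\rho\}$, the operator $b_2\Lambda$ has real coefficients.

The plant consists of \eqref{eq:clock}, the equations \eqref{eq:inputs} with $z\in\CC$ and $w=(w_2,w_3)\in\CC\times\R$, and the filters
\begin{align}
 \nabla y_1&=Lz-F,\label{eq:y1}\\
 \nabla^ry_2&=\Lambda(z^2)+w_2,\label{eq:y2}\\
 \nabla^ry_3&=b_2\Lambda(|z|^2)+w_3.\label{eq:y3}
\end{align}
The outputs $y_1,y_2$ are complex and $y_3$ is real. There are five real inputs and five real outputs.

The first filter is $y_1=gz+\pi_1$, $\nabla\pi_1=-(\lambda+1)g'z-F$. Where $g\ne0$, substituting $z=(y_1-\pi_1)/g$ shows that $\pi_1$, and hence $z$, is $C^N$. There \eqref{eq:y1}--\eqref{eq:y3} hold classically, $w$ is $C^{N-r}$, and $u$ has a $C^k$ representative. Calculations below take place at these times unless a limit is specified.

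\subsection{Separation of the singular mode}
\begin{lemma}\label{lem:parametrix}
There are differential operators $R$ and $H$, of orders at most $M-1$ and $M$, such that $LR=1-g^MH$. They do not depend on $F$.
\end{lemma}
\begin{proof}
Since $|g|^2+|g'|^2>0$, there are smooth functions $e_0,e_1$ of $\zeta$ with $e_0g+e_1g'=1$. For any function $\phi$,
\[
 L(g^j\phi)=(j-\lambda)g'g^j\phi+g^{j+1}\nabla\phi.
\]
Start with $R_0=0$ and $H_0=1$. Since $\lambda$ is not an integer, we may define
\[
\begin{aligned}
 R_{j+1}&\triangleq R_j+(j-\lambda)^{-1}g^je_1H_j,\\
 H_{j+1}&\triangleq e_0H_j-(j-\lambda)^{-1}\nabla\circ(e_1H_j).
\end{aligned}
\]
Induction gives $LR_j=1-g^jH_j$. Take $j=M$.
\end{proof}

Let $\cS$ be the algebra of polynomials in $y_1$, $\bar y_1$, and their derivatives, with coefficients smooth in $\zeta$. It is closed under $D$ and conjugation. Put
\[
 \mu\triangleq z-R\nabla y_1,\qquad\eta\triangleq\widetilde F+H\nabla y_1\in\cS.
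\]
Below, $R\nabla y_1$ is differentiated at most $r+k+1$ times and $\eta$ at most $r+k$ times. All elements of $\cS$ that occur therefore involve derivatives of order at most $N$. These elements and $\mu$ are continuous along the whole trajectory, including the zeros of $g$.

By \eqref{eq:y1}, $L\mu=g^M\eta$. Define
\[
 q\triangleq\mu^2/g^\nu,\qquad A\triangleq|q|^{1/2}=|\mu|/|g|^\lambda.
\]
Then
\begin{align}
 D\mu&=(\lambda g'/g-1)\mu+g^{M-1}\eta,\label{eq:Dmu}\\
 Dq&=-2q+2g^{M-\nu-1}\mu\eta.\label{eq:Dq}
\end{align}
For $j\ge0$, let $\cN_j\triangleq g^j\mu\cS+\cS$. These sets decrease with $j$.

\begin{lemma}\label{lem:reading}
There is a smooth function $\Psi(\zeta)$, nonzero wherever $g=0$, such that
\begin{equation}\label{eq:reading}
 \Lambda(z^2)\in\Psi q+\cN_{k+1}.
\end{equation}
Moreover, $D^j\Lambda(z^2)\in q\cS+\cN_0$ for $0\le j\le k+1$. On an open set where $g$ is real, the same statements hold with $z^2$, $q$, and $\cN_j$ replaced by $|z|^2$, $\hat q\triangleq|\mu|^2/g^\nu$, and $\cN_j+\overline{\cN_j}$.
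\end{lemma}
\begin{proof}
By \eqref{eq:Dmu}, $D\cN_j\subset\cN_{j-1}$ for $j\ge1$. For $\phi\in\cS$, the same equation gives
\[
 K_j(g^j\mu\phi)=g^{j+1}\mu(\phi'-\phi)+g^{j+M}\eta\phi,
\]
so $K_j\cN_j\subset\cN_{j+1}$. Since $z-\mu\in\cS$, we have $z^2-\mu^2\in\cN_0$. Hence $\Lambda(z^2-\mu^2)\in\cN_{J-\nu}=\cN_{k+1}$.

Induction in \eqref{eq:Dq} gives
\begin{equation}\label{eq:Djq}
 D^jq\in(-2)^jq+\cN_{M-\nu-j},\qquad0\le j\le r.
\end{equation}
Write $\Lambda(g^\nu\phi)=\sum_{j=0}^rd_j(\zeta)D^j\phi$ and set $\Psi\triangleq\sum_j(-2)^jd_j$. Since $\mu^2=g^\nu q$ and $M-\nu-r=k+1$, we obtain $\Lambda(\mu^2)\in\Psi q+\cN_{k+1}$. This proves \eqref{eq:reading}. Differentiating and using \eqref{eq:Djq} gives the assertion about $D^j\Lambda(z^2)$.

Along a trajectory, $\Psi=e^{2s}\Lambda(g^\nu e^{-2s})$. Also,
\[
 K_j(g^\nu\phi)=g^\nu\bigl[(\lambda-j)g'\phi+g\phi'\bigr].
\]
At a zero of $g$, therefore,
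\[
 \Psi=\nu!\,(g')^r\prod_{j=0}^{J-1}(\lambda-j)\ne0.
\]

Where $g$ is real, $\bar\mu$ satisfies \eqref{eq:Dmu} with $\bar\eta$ in place of $\eta$, and
\[
 D\hat q=-2\hat q+g^{M-\nu-1}(\bar\mu\eta+\mu\bar\eta).
\]
Since $|z|^2-|\mu|^2\in\cN_0+\overline{\cN_0}$, the preceding argument applies without change.
\end{proof}

\subsection{Amplitude estimates}\label{sec:amplitude}
By \eqref{eq:y2} and \eqref{eq:reading}, $\Psi q=\nabla^ry_2-w_2-n_0$ for some $n_0\in\cN_0$. Combining this identity with $g^\nu q=\mu^2$ yields
\begin{equation}\label{eq:qformula}
 q=\frac{\bar\Psi(\nabla^ry_2-w_2-n_0)+\bar g^\nu\mu^2}{|\Psi|^2+|g|^{2\nu}}.
\end{equation}
The denominator never vanishes. The right side is a continuous function of $(x,j^Ny)$, and evaluation on the zero trajectory shows that it vanishes at the origin. Thus $q$ and $A$ extend continuously across the zeros of $g$, and property (a) of Proposition~\ref{prop:cascade} holds.

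On an interval free of zeros, choose a continuous branch of $g^\lambda$. Then
\begin{equation}\label{eq:branch}
 \nabla(\mu/g^\lambda)=g^{M-1}\eta/g^\lambda.
\end{equation}
The modulus of the right side is $Q\triangleq|g|^{M-\lambda-1}|\eta|\preceq Y$. Integration and continuity of $A$ give (b).

For $j\le k+1$, equation \eqref{eq:Dmu} gives $D^jz\in g^{-j}\mu\cS+\cS$, and
\[
 |g^{-j}\mu|=|g|^{\lambda-j}A\le C(\zeta)A.
\]
Similarly, \eqref{eq:y2} and Lemma~\ref{lem:reading} give
\[
 D^jw_2-D^j\nabla^ry_2\in q\cS+\mu\cS+\cS.
\]
In both expansions, the term belonging to $\cS$ vanishes at $(\zeta,j^Ny)=0$, as is seen on the zero trajectory. Consequently $|D^jz|+|D^jw_2|\preceq A+Y$. The last part of Lemma~\ref{lem:reading} gives the same bound for $w_3$, because $|\hat q|=A^2$ and $b_2$ is supported in an open set that excludes the origin and on which $g$ is real. This proves (c).

\subsection{The sign obstruction}
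Let $s_*$ be an endpoint of a cycle. Near $s_*$, we have $b_2=1$, and $g$ is real and changes sign at $s_*$. By \eqref{eq:y3} and Lemma~\ref{lem:reading}, $\Psi\hat q$ extends continuously across $s_*$. Since $\Psi\ne0$ there, so does $\hat q$. But $\nu$ is odd, so $\hat q=A^2\operatorname{sign}g$. Hence $A(s_*)=0$.

Inside a cycle $I=[s_0,s_0+1]$, we have $g=\pm\sin\pi(s-s_0)$. With the same sign, $L\mu=F+g^MH\nabla y_1$ becomes
\[
 \pm\nabla\frac{\mu}{|g|^\lambda}=\frac F{|g|^{\lambda+1}}+\frac{g^MH\nabla y_1}{|g|^{\lambda+1}}.
\]
The modulus of the last term is at most $C_0(\zeta)Y$, for a positive continuous $C_0$ independent of $\Gamma$. Use this $C_0$ to choose $\Gamma$ in Lemma~\ref{lem:clock}. Multiply the equation by $e^{s-s_0}$ and integrate over $I$. The left side contributes zero because $A$ vanishes at both endpoints. Since $F\ge0$ and $|g|\le1$, we get $\int_IF\,ds\le e\max_I(C_0Y)$. Thus \eqref{eq:cycle} holds and $|\zeta|$ is dominated. Proposition~\ref{prop:cascade} completes the proof of Theorem~\ref{thm:five}.

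\section{A Polynomial Example}\label{sec:poly}
When $g$ is real everywhere, one quadratic channel supplies both the amplitude bound and the sign obstruction.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $s=t$, replace the clock by the scalar equation $\dot\zeta=-\zeta$, and put
\[
 g\triangleq(\zeta-1)(\zeta-2),\qquad F\triangleq\zeta g^M.
\]
Define the constants and the operators $L,\Lambda$ as in Section~\ref{sec:five}. Use \eqref{eq:inputs}, \eqref{eq:y1}, and \eqref{eq:y2} with real scalars $z$ and $w=w_2$, and omit \eqref{eq:y3}. The filter coefficients are polynomials in $\zeta$, so this is a polynomial square plant with two inputs.

Lemmas~\ref{lem:parametrix} and~\ref{lem:reading} and the estimates for the first two channels in Section~\ref{sec:amplitude} use only three properties of $g$ and $F$. These are that $g(0)\ne0$, that $g$ and $g'$ have no common zero, and that $F/g^M$ is smooth and vanishes at the origin. All three hold here, since $g'=\zeta(3-2\zeta)$. The quantity $|\zeta|$ is dominated because it decays exponentially. By Proposition~\ref{prop:cascade}, the plant is strongly output-input stable of order $k$.

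Let $\zeta(0)>2e^T$, and suppose that some input gives $y=0$ on $[T,\infty)$. Apply the preceding identities to the trajectory restarted at $T$. It passes through $\zeta=2$ and $\zeta=1$ at times $t_1,t_2$ with $T<t_1<t_2$. By \eqref{eq:qformula}, $q=A^2\operatorname{sign}g$ is continuous, so $A(t_1)=A(t_2)=0$. On $(t_1,t_2)$, however, $L\mu=F$ gives
\[
 \frac d{dt}\Bigl(\frac{e^t\mu}{|g|^\lambda}\Bigr)=\frac{e^t\zeta g^{M-1}}{|g|^\lambda}\ne0.
\]
A strictly monotone function cannot tend to zero at both endpoints. This contradiction proves the theorem.
\end{proof}

\section{Conclusion}
For smooth square plants with at least two inputs, output-input stability is compatible with an uncontrolled subsystem that is arbitrary away from a locally asymptotically stable equilibrium. Unlike the surjectivity hypothesis, the regularity hypothesis of the global inversion approach therefore cannot simply be dropped. For five or more inputs, bounding finitely many input derivatives and admitting integrable inputs does not restore stabilizability. Prescribed-time tracking fails already for polynomial plants with two inputs. The nonstabilizable plants constructed here use cutoff functions and are regular near the origin. We do not decide whether analytic square output-input stable plants are globally stabilizable, or whether smooth ones are locally stabilizable.

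\appendix[Proof of Lemma~\ref{lem:operator}]
For $\varepsilon>0$ and $g=\theta^2+\varepsilon$, put
\[
 E\triangleq\theta+\sqrt g>0,\qquad Z\triangleq\tfrac12E^{\ii}(\theta-\ii\sqrt g).
\]
We have $\sqrt g\,\partial E=E$ and $L_0=(\sqrt g\,\partial)^2+1$. The real solutions of $L_0v=0$ are therefore $v=\re(\alpha E^{\ii})$ with $\alpha\in\CC$, and they satisfy
\begin{equation}\label{eq:energy}
 g(\partial v)^2+v^2=|\alpha|^2.
\end{equation}
Direct calculation gives
\begin{equation}\label{eq:Z}
 \partial Z=E^{\ii},\qquad\tfrac12|Z|^2=\tfrac14\theta^2+\tfrac18\varepsilon.
\end{equation}
Assign the weights $1$, $2$, and $-1$ to $\theta$, $\varepsilon$, and $\partial$.

\emph{Construction.} We find a real polynomial operator $\Lambda_0$, homogeneous of weight $-2$, such that
\begin{equation}\label{eq:annihilate}
\begin{gathered}
 \Lambda_0Z=\Lambda_0(\theta Z)=\Lambda_0(Z^2)=0,\\
 \Lambda_01=0,\qquad\Lambda_0(\theta^2)=4.
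\end{gathered}
\end{equation}
For $l=1,2$, let $V_l$ be the span of $E^{\ii l}$ and $\ii\sqrt g\,E^{\ii l}$ over the field of real rational functions of $(\theta,\varepsilon)$. It is closed under $\partial$, because
\[
\begin{aligned}
 \partial E^{\ii l}&=(l/g)\,\ii\sqrt g\,E^{\ii l},\\
 \partial(\ii\sqrt g\,E^{\ii l})&=(\theta/g)\,\ii\sqrt g\,E^{\ii l}-lE^{\ii l}.
\end{aligned}
\]
The triple $(Z,\theta Z,Z^2)$ lies in $V_1\times V_1\times V_2$, which has dimension at most six. Its derivatives of orders $0,\ldots,6$ are thus linearly dependent. Clearing denominators gives a nonzero real polynomial operator of order at most six that annihilates all three functions.

Under $(\theta,\varepsilon)\mapsto(\varrho\theta,\varrho^2\varepsilon)$ with $\varrho>0$, each of the three functions is multiplied by a power of $\varrho$. Hence every homogeneous component of the operator annihilates them. Select a nonzero component, divide it by the largest power of $\varepsilon$ that divides all its coefficients, and call the result $\Lambda_1$.

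For $\theta>0$, the three functions are smooth up to $\varepsilon=0$. There they are nonzero multiples of $\theta^{1+\ii}$, $\theta^{2+\ii}$, and $\theta^{2+2\ii}$. At $\varepsilon=0$, the real operator $\Lambda_1$ is nonzero, has order at most six, and annihilates these powers and their conjugates. It cannot annihilate the seventh independent function $\theta^2$. Thus $\Lambda_1(\theta^2)$ is a homogeneous polynomial of some weight $d\ge0$ in which $\theta^d$ has a nonzero coefficient. A constant multiple $\Lambda_0$ of $\partial^d\Lambda_1$ has weight $-2$ and maps $\theta^2$ to $4$. Finally, $\Lambda_01$ is a polynomial of weight $-2$, so it is zero. This proves \eqref{eq:annihilate}. Let $r\ge2$ bound the order of $\Lambda_0$.

\emph{Cross terms.} Let $\mathcal H_d$ be the complex span of the functions $E^{\ii}\theta^lg^{(d-l)/2}$, $l=0,1,\ldots$. Then $Z\in\mathcal H_1$. Multiplication by $\theta$, multiplication by $\varepsilon=g-\theta^2$, and differentiation change the index $d$ by $1$, $2$, and $-1$. Since $|\theta|\le\sqrt g$, each element of $\mathcal H_d$ with $d\ge0$ is bounded on $|\theta|\le1$, $0<\varepsilon\le1$. For $j\ge2$, the functions
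\begin{equation}\label{eq:cross}
 \Lambda_0(\theta^jZ)\in\mathcal H_{j-1},\qquad
 \partial\Lambda_0(\theta^jZ)\in\mathcal H_{j-2}
\end{equation}
are therefore bounded on this set.

\emph{The estimate.} Both sides of \eqref{eq:operator} are continuous in $\varepsilon$ for fixed $z$ and $\theta_*$, so we may assume $\varepsilon>0$. Below, $c$ denotes constants independent of $z,\theta_*,\varepsilon$, and $A,S$ are evaluated at $\theta_*$.

Let $P$ be the Taylor polynomial of $\psi$ of degree $r$ at $\theta_*$. Its coefficients in the basis $\theta^j$ are bounded by $cS$. Replace $z$ by the solution of $L_0\partial z=P$ with the same $2$-jet at $\theta_*$. Since $g>0$, this preserves the $(r+3)$-jet at $\theta_*$ and hence both sides of \eqref{eq:operator}.

The identity
\[
 L_0\theta^j=(j^2+1)\theta^j+\varepsilon j(j-1)\theta^{j-2}
\]
shows that $L_0Q=P$ has a polynomial solution of degree at most $r$ with coefficients bounded by $cS$. Thus $\partial z=\re(\alpha E^{\ii})+Q$ for some $\alpha\in\CC$, and $\mu=\re(\alpha E^{\ii})+Q-P$. By \eqref{eq:energy} and the triangle inequality,
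\begin{equation}\label{eq:alpha}
 \bigl|A-|\alpha|\bigr|\le cS.
\end{equation}
Integration gives $z=\re(\alpha Z)+\Pi$, where $\Pi=\sum_{j=0}^{r+1}\Pi_j\theta^j$ and $\partial\Pi=Q$. Hence $|\Pi_j|\le cS$ for $j\ge1$, and evaluation at $\theta_*$ gives $|\Pi_0|\le c(S+|\alpha|)$. Now
\[
 z^2=\tfrac12|\alpha|^2|Z|^2+\tfrac12\re(\alpha^2Z^2)+2\Pi\re(\alpha Z)+\Pi^2.
\]
By \eqref{eq:Z} and \eqref{eq:annihilate},
\[
\begin{aligned}
 \Lambda_0(z^2)-|\alpha|^2={}&2\sum_{j=2}^{r+1}\Pi_j\re\bigl(\alpha\Lambda_0(\theta^jZ)\bigr)\\
 &+\Lambda_0(\Pi^2-\Pi_0^2).
\end{aligned}
\]
The coefficients of $\Pi^2-\Pi_0^2$ are bounded by $cS(S+|\alpha|)$. Together with \eqref{eq:cross}, this bounds the right side and its first derivative at $\theta_*$ by $cS(S+|\alpha|)$. Estimate \eqref{eq:operator} now follows from \eqref{eq:alpha}.\hfill$\square$

\end{document}
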